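# On the exact width exponents of wide networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster graph bound of Dyer and Gur-Ari controls the correlation functions of a wide network, but it is not always attained. We ask which property of the activation function determines the true exponent. For piecewise-analytic activations the answer is a single number, the highest degree of the pieces. It fixes an exponent that is an upper bound at all inputs and is exact for generic inputs, gain and shift. In particular, ReLU networks have exactly the exponents of deep linear networks. For deep piecewise-linear networks we compute the exponent of every forest by a minimum cut, and we find all connected graphs that attain the cluster bound. Any higher degree, with enough depth, attains the bound on all forests. On 3-connected graphs depth cannot replace degree, so each degree is a separate universality class, and only infinite degree attains the bound on every graph.

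## 1 Introduction

Corrections to the infinite width limit of a neural network [11] are built from the derivatives of the network function $f_\theta(x)$ with respect to its parameters. Let $G$ be a graph on the vertices $1,\dots,m$, with edge set $E$. Loops and parallel edges are allowed. Place $f_\theta(x_v)$ at each vertex $v$. For each edge, differentiate at both ends with respect to the same parameter, and sum over that parameter. Call the result $F_G$. Its mean over Gaussian initializations, $C_G:=\mathbb E_\theta[F_G]$, is a *correlation function*. A single edge gives the mean Neural Tangent Kernel, and the star with three leaves gives

$$C_{4,3}=\sum_{\mu,\nu,\rho}\mathbb E_\theta\big[\partial_\mu\partial_\nu\partial_\rho f(x_1)\,\partial_\mu f(x_2)\,\partial_\nu f(x_3)\,\partial_\rho f(x_4)\big].$$

Expanding gradient descent in the learning rate produces forests. We always take $m$ even, since otherwise $C_G=0$.

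**Review of the bound.** Suppose $G$ has $n_e$ components of even size and $n_o$ of odd size. Dyer and Gur-Ari [4] conjectured that at large width $n$,

$$C_G=\mathcal O(n^{s^*(G)}),\qquad s^*(G):=n_e+(n_o-m)/2 .$$

Aitken and Gur-Ari [1] proved this for polynomial activations. They also measured six correlation functions and saw two kinds of behavior. Tanh, sigmoid and softplus attained the bound. ReLU and hard-sigmoid followed the linear network, for which $C_{4,3}$ has order $n^{-2}$ rather than $n^{-1}$. This raises the question we answer here. How many kinds of behavior are there, and what separates them?

**Definition 1.** An *activation* is a continuous, non-constant function $\phi$ that is real-analytic outside a finite set of break points, with each derivative bounded by a polynomial. Its *degree* $r\in\{1,2,\dots,\infty\}$ is the supremum of the $k$ for which $\phi^{(k)}\not\equiv0$.

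Derivatives are taken pointwise, as in automatic differentiation, and are set to zero at break points. ReLU and hard-sigmoid have degree 1. Squared ReLU and hard-swish have degree 2. Tanh, softplus and ELU have degree $\infty$. We call $\phi$

- *homogeneous* if $\phi(z)=\alpha_\pm z^r$ for $\pm z\ge0$;
- *regular* if it is analytic at $0$, $\phi'(0)\neq0$, and its Taylor series at $0$ has degree $r$;
- *alternating* if near $0$ it equals $\sum_{j\ge0}(-1)^j\beta_jz^{2j+1}$ with all $\beta_j>0$, as tanh, erf and sin do.

**Our contribution.** In Section 2 we define an exponent $s_{r,L}(G)\le s^*(G)$ that depends only on the graph, the degree $r$ and the number $L$ of hidden layers. It is an integer or $-\infty$, and in the latter case $C_G=0$. For finite $r$ it is the exponent of the network with activation $z^r$.

**Theorem 1.** Let $\phi$ have degree $r$, and suppose that $s=s_{r,L}(G)$ is finite.

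(a) For all inputs $x_1,\dots,x_m\in\mathbb R^d$, the limit $c=\lim_{n\to\infty}n^{-s}C_G$ exists and is finite.

(b) Let $d\ge m$. If $\phi$ is polynomial, homogeneous or alternating, then $c\ne0$ for almost all inputs.

(c) For every $\phi$, the conclusion of (b) holds for the activation $\phi(az+b)$ for almost every gain $a>0$ and shift $b\in\mathbb R$. If $\phi$ is regular, it holds for $b=0$ and all but countably many $a$.

We call $G$ *tight* for $(r,L)$ if $s_{r,L}(G)=s^*(G)$. For a set $S$ of vertices, let $\partial S$ be the set of edges with exactly one end in $S$.

**Theorem 2 (degree one).**

(a) If $G$ is a forest, then
$$s_{1,L}(G)\le\min_{S}\big(|S|-|\partial S|\big),$$
with equality when $L\ge|E|-1$.

(b) A connected loopless graph is tight for $r=1$ at some depth if and only if its vertices can be numbered $1,\dots,m$ around a circle so that the edges are non-crossing chords, each joining an even vertex to an odd one.

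**Theorem 3 (higher degree).**

(a) If $r=\infty$, every graph is tight at every depth.

(b) If $r\ge2$, every forest is tight at all depths $L\ge m/2$.

(c) Let $r<\infty$ and let $G$ be simple and 3-connected. If deleting some matching from $G$ leaves maximum degree at most $r$, then $G$ is tight at every depth. Otherwise it is tight at no depth.

By (c), the complete graph $K_m$ ($m\ge4$) is tight exactly when $r\ge m-2$. Likewise $K_m$ minus a perfect matching ($m\ge6$) is tight exactly when $r\ge m-3$. So any two degrees are distinguished by a correlation function, at every depth. The two behaviors seen in [1] are the ends of an infinite hierarchy. Being analytic and non-linear does not suffice for tightness: for $K_6$ the bound is $n^{-2}$, but cubic networks of any depth give $\mathcal O(n^{-3})$.

**Related work.** The Feynman rules of [4] express the exponent of a deep linear network as a maximum over diagrams. That paper also proves the upper bound for smooth networks with one hidden layer, and for ReLU networks at equal inputs. Andreassen and Dyer [2] extend the approach to convolutions. The closest result on exact non-linear exponents is due to Littwin et al. [12], who obtain the order $n^{1-k}$ for the star with $k$ leaves in ReLU networks. This agrees with Theorem 2(a), with $S$ the center. Finite-width corrections to kernels and related tensors are developed in [5, 6, 10, 14]. Theorem 1(a) contains the bound $\mathcal O(n^{s^*})$, but our subject is the exact exponent.

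We borrow four tools. Treating derivatives as forced pairings comes from [1, 4]. Tree expansions of polynomial networks appear in [1, 13]. Gaussian conditioning is used as in [3, 15]. Replacing ReLU gates at a single input by independent masks is an idea of Hanin and Nica [7, 8].

## 2 Theoretical results

**Notation.** The pre-activations and the output are

$$z^{(1)}=d^{-1/2}Ux,\qquad z^{(\ell)}=n^{-1/2}W^{(\ell)}\phi(z^{(\ell-1)})\quad(2\le\ell\le L),\qquad f_\theta(x)=n^{-1/2}V^T\phi(z^{(L)}).$$

All hidden layers have width $n$, and all weights are i.i.d. $\mathcal N(0,1)$. The limiting kernels are the $m\times m$ matrices

$$Q^{(1)}_{uv}=x_u\cdot x_v/d,\qquad Q^{(\ell+1)}=\mathbb E_{z\sim\mathcal N(0,Q^{(\ell)})}\big[\phi(z)\phi(z)^T\big].$$

### 2.1 Examples

**One hidden layer.** In $C_{4,3}$, at most one of the three derivatives of $f(x_1)$ can be taken with respect to $V$. A typical remaining term is

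$$n^{-2}Q^{(1)}_{13}Q^{(1)}_{14}\sum_{i=1}^n\mathbb E\big[V_i^2\,\phi''(z_i(x_1))\,\phi(z_i(x_2))\,\phi'(z_i(x_3))\,\phi'(z_i(x_4))\big].$$

It has order $n^{-1}$, and it is present only if $r\ge2$.

**A kink.** Let $w\in\mathbb R^n$ be a row of weights, and let $z=n^{-1/2}w\cdot q$ with $|q|^2=n$. Then

$$\mathbb E[w_j\phi'(z)]=n^{-1/2}q_j\,\mathbb E[z\phi'(z)].$$

This vanishes for a linear activation but not for ReLU. A piecewise-polynomial network therefore has terms, with unpaired weights, that the polynomial network of the same degree lacks.

**Intuition.** These extra terms can change the leading coefficient. They cannot raise the exponent, because the unpaired weights can always be paired without losing a power of $n$. They may have either sign, so we must also rule out cancellations.

### 2.2 Main result

A *tree* will mean a finite rooted tree with ordered children. Its root is on level $L$, and the children of a node on level $\ell\ge2$ are on level $\ell-1$. Nodes on level 1 have no children but may carry *legs*. The *weight factors* of a tree are a $V$ at the root, a $W^{(\ell)}$ on each edge descending from level $\ell$, and a $U$ on each leg. Thus a node $\nu$ has one *up factor* and some number $k_\nu\ge0$ of *down factors*.

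**Definition 2.** An *$r$-diagram* $D$ for $G$ consists of:

1. trees $\tau_1,\dots,\tau_m$ with all $k_\nu\le r$;
2. disjoint pairs of weight factors of equal type, covering all the $V$ factors;
3. an injective assignment of the edges of $G$ to pairs, under which the two ends of an edge $uv$ go to the two factors of a pair, lying in $\tau_u$ and $\tau_v$ respectively. These pairs are *forced*.

A pair of $V$ or $U$ factors identifies the two nodes carrying them. A pair of $W$ factors identifies their upper nodes, and also their lower nodes. The *index graph* $\Gamma_D$ has the resulting *classes* of nodes as its vertices. It has one *link* for each $W$ pair and one *single link* for each unpaired $W$ factor. We set

$$\chi(D):=\#\text{classes}-\#\text{links},\qquad s_{r,L}(G):=\max_D\chi(D)-m/2 .\tag{1}$$

The maximum is over $r$-diagrams, and is $-\infty$ if there are none.

As in [1], each component of $\Gamma_D$ comes from a union of components of $G$. This union has even size because the $V$ factors are paired. Hence $\chi\le n_e+n_o/2$, so $s_{r,L}\le s^*$. A connected $G$ is tight exactly when some $\Gamma_D$ has no cycles.

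The exponent is clearly non-decreasing in $r$. It is also non-decreasing in $L$. To see this, put a new root above each old one, turn the $V$ pairs into $W$ pairs, and pair the new $V$ factors in the same way. This only adds pendant links.

For a polynomial $\phi=\sum_kt_kz^k$, multiplying out expresses $f$ as a sum over trees. A contracted pair of derivatives acts on two weight factors as their covariance does. Isserlis' theorem then gives the expansion of [1], which in our notation reads

$$C_G=\sum_{D:\ \text{all factors paired}}n^{\chi(D)-m/2}\prod_\nu t_{k_\nu}\prod_{\text{leg pairs}}Q^{(1)}_{uv}.\tag{2}$$

Here $u$ and $v$ label the trees containing the two legs. Call an $r$-diagram *full* if all its factors are paired and every $k_\nu$ equals $r$. These are the diagrams of the activation $z^r$.

**Lemma 1.** For finite $r$, every $r$-diagram $D$ extends to a full diagram $D'$ with $\chi(D')\ge\chi(D)$.

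*Proof.* We treat the levels in the order $L,L-1,\dots,1$. On reaching level $\ell$, all up factors on that level are paired; for $\ell=L$ this is part of the definition. So every class on level $\ell$ has an even number of nodes.

Add children or legs until every node on this level has $r$ down factors. A new child adds one class and one link, so $\chi$ does not change. Each class now has an even number of down factors. Paired down factors belong to the same class, so the number of unpaired ones in each class is also even. Pair these arbitrarily within the class.

Pairing two legs in this way does not change $\Gamma_D$. Pairing two single links with the same upper class removes one link and at most one class. So $\chi$ does not decrease, and all up factors on the next level are now paired. ∎

To state the leading coefficient, write $Q^{(\ell)}=A_\ell A_\ell^T$ with $A_\ell$ of full column rank. Put $q_\ell(g):=A_{\ell+1}^{+}\phi(A_\ell g)$, where $+$ denotes the pseudo-inverse.

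A *labeling* $\alpha$ of a diagram assigns to each single link $e$ descending from level $\ell$ a label $\alpha_e\in\{1,\dots,\operatorname{rank}Q^{(\ell)}\}$. For a class $\kappa$, let $H_{\kappa,\alpha}(g):=\prod_j\mathrm{He}_{p_j}(g^j)$. Here $\mathrm{He}_p$ is the monic Hermite polynomial, and $p_j$ counts the single links with label $j$ that descend from $\kappa$.

**Lemma 2.** Let $\phi$ have degree at most $r$, and let $s=s_{r,L}(G)$. If $s=-\infty$ then $C_G=0$. Otherwise, for all inputs, $n^{-s}C_G$ converges to

$$c[\phi]=\sum_{D}N_D\prod_{\text{leg pairs}}Q^{(1)}_{uv}\ \sum_\alpha\prod_\kappa\mathbb E_g\Big[H_{\kappa,\alpha}(g)\prod_{e\uparrow\kappa}q_\ell^{\alpha_e}(g)\prod_{\nu\in\kappa}\phi^{(k_\nu)}\big((A_\ell g)_{v(\nu)}\big)\Big].\tag{3}$$

The sum is over $r$-diagrams with $\chi(D)-m/2=s$. In each factor, $\ell$ is the level of $\kappa$, $g$ is standard Gaussian, $e\uparrow\kappa$ runs over the single links ascending from $\kappa$, and $\nu$ lies in $\tau_{v(\nu)}$. The integers $N_D$ do not depend on $\phi$ or the inputs, and only finitely many are non-zero.

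**Lemma 3.** Let $\phi$ be regular, let $P_R$ be its Taylor polynomial of order $R\ge1$ at $0$, and fix linearly independent inputs. There is a constant $K$, independent of $R$, such that as $a\to0$,

$$c[\phi(a\,\cdot)]-c[P_R(a\,\cdot)]=\mathcal O(a^{R-K}).$$

Both terms refer to the exponent $s_{r,L}(G)$ of $\phi$. If $\phi(0)=0$, the same holds with both activations divided by $a$.

**Lemma 4.** If $\phi$ is homogeneous of degree $r$, $s_{r,L}(G)$ is finite and $d\ge m$, then $c[\phi]\neq0$ at some linearly independent inputs.

These three lemmas are proved in Appendix A.

*Proof (Theorem 1).* Part (a) is Lemma 2. For the rest, take the inputs linearly independent. Since $\phi$ is non-constant, every $Q^{(\ell)}$ is then positive definite, by induction on $\ell$.

**Analyticity.** Expand the Hermite polynomials in (3) and sum over labels. Write $z=A_\ell g$ for the variable of a class on level $\ell$. The single links descending from it contribute factors $z^T(Q^{(\ell)})^{-1}\phi(z')$ and $-\phi(z')^T(Q^{(\ell)})^{-1}\phi(z'')$, where $z',z''$ are the variables of their lower classes. So $c$ is a fixed polynomial in the entries of $Q^{(1)}$, the entries of the $(Q^{(\ell)})^{-1}$, and integrals

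$$\mathbb E_{z\sim\mathcal N(0,Q^{(\ell)})}\Big[\text{monomial}(z)\prod_i\phi^{(k_i)}(z_{v_i})\Big].\tag{4}$$

The entries of $Q^{(\ell+1)}$ are also of the form (4).

The Gaussian integral of a polynomially bounded measurable function is real-analytic in the mean and the positive definite covariance. Substituting $y=az+b$, we see that $c[\phi(a\cdot+b)]$ is real-analytic in $(a,b,Q^{(1)})$, on a connected domain.

A non-zero analytic function vanishes only on a null set, and in one variable only on a countable set. Also, a null set of Gram matrices comes from a null set of inputs. It is therefore enough to find one non-zero value of $c$: with $(a,b)=(1,0)$ for part (b), and with $b=0$ for regular $\phi$. The first claim of (c) follows from the regular case, because every activation has a regular shift. Indeed, one can move the origin to a point with $\phi'\ne0$ inside a piece of maximal degree.

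**Polynomials.** The term of $D$ in (2) is homogeneous in $x_v$, of degree equal to the number of legs of $\tau_v$. Only the complete $r$-ary tree has $r^L$ legs. So the part of $C_G$ of degree $r^L$ in every input is the sum over full diagrams. These all carry the same power of $t_r$, and by Lemma 1 one of them has exponent $s$. Hence $c\not\equiv0$.

**Regular activations.** By (2), $c[P_R(a\,\cdot)]$ is a polynomial in $a$ and $Q^{(1)}$. The Taylor coefficient $t_k$ always appears multiplied by $a^k$, so the coefficient $\gamma_j(Q^{(1)})$ of $a^j$ is the same for all $R\ge j$. By Lemma 3 with $R>j+K$, it suffices to show that some $\gamma_j\not\equiv0$. For finite $r$ this follows from the polynomial case.

For $r=\infty$, choose $k\ge1$, at least the maximum degree of $G$, with $t_k\ne0$. Consider the part of degree $k$ in every input. A tree carries the power $a^{\#\text{edges}+\#\text{legs}}$. Among trees with $k$ legs, this exponent is smallest only for the path with all $k$ legs on its last node. That path has coefficient $t_1^{L-1}t_k\neq0$. So it suffices to find one diagram on $m$ such paths that has all factors paired and $\chi=n_e+n_o/2$.

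Split the vertices of $G$ into $n_e+n_o/2$ groups, each consisting of one even component or two odd ones. Choose a perfect matching of each group, and use it to pair the $V$ factors and the $W$ factors of every layer. Assign the edges of $G$ to pairs of legs. Each group has an even number of remaining legs; pair them within the group. The level-1 nodes of a group form one class. Its component of $\Gamma_D$ is a union of paths meeting only in this class, so it has no cycles. This is the required diagram. It also proves Theorem 3(a).

**Alternating activations.** The network with activation $\phi(az)/a$ computes $f(ax)/a$. So it suffices to find a non-zero value of $c[\phi(a\,\cdot)/a]$, and we use the second form of Lemma 3. Since $\sum_\nu(k_\nu-1)=\#\text{legs}-1$, every contributing tree with $k$ legs carries $a^{k-1}$ and the sign $(-1)^{(k-1)/2}$. There is therefore no cancellation in the part of degree $k$ in every input. For large odd $k$, this part contains the diagram just constructed.

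**Homogeneous activations.** This is Lemma 4. ∎

### 2.3 Degree and depth

We prove Theorem 3 here and Theorem 2 in Appendix B.

*Proof (Theorem 3).* Part (a) was shown above.

**Forests.** Join the odd components in pairs by new edges. This preserves $s^*$, and a diagram for the larger graph gives one for $G$. By monotonicity and by taking disjoint unions, it now suffices to treat a connected $G$ with $r=2$ and $L=m/2$. We use induction on $m$. For $m=2$, take two roots with their $V$ factors paired.

Let $m\ge4$. At the end of a longest path in $G$ there are either two leaves with a common neighbor, or a leaf whose neighbor has degree two. So we can delete two vertices $p,p'$ and leave a connected graph $G'$, where the deleted edges are among $vp$, $vp'$, $pp'$ for some vertex $v$.

Take a diagram for $G'$ of depth $L-1$ whose index graph has no cycles, and let $w$ be the $V$ partner of $v$. Put a new root above each old root, turning the old $V$ pairs into $W$ pairs. Give the new root of $v$ a second child. Let $\tau_p$ be a root with two children, and let $\tau_{p'}$ be a root with one child.

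Pair these four extra $W$ factors as $vp$ and $pp'$. Pair the $V$ factors as $vp'$ and $wp$, and pair the other $V$ factors as before. Every deleted edge can now be assigned to a pair.

The roots of $v,w,p,p'$ form one class. It is joined to the old index graph by one link, and it has two pendant links. Each other pair of new roots adds a pendant link. So no cycle is created.

**3-connected graphs.** Suppose the matching exists. At depth one, assign its edges to $V$ pairs and all other edges to pairs of legs, and pair the remaining $V$ factors arbitrarily. The index graph is a single class. Hence $G$ is tight at depth one, and so at every depth.

Conversely, suppose $G$ is tight at some depth. By Lemma 1 there is a full diagram whose index graph $\Gamma$ is connected and has no cycles. Let $\Gamma_v$ be the image of $\tau_v$ in $\Gamma$. Each $\Gamma_v$ is connected, and $\Gamma_u$ meets $\Gamma_v$ whenever $uv\in E$. Each link is used by at most two of the $\Gamma_v$.

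Fix a link $e$. By 3-connectivity, the vertices that do not use $e$ induce a non-empty connected subgraph of $G$. Their images therefore all lie on one side of $e$. Orient $e$ toward that side.

Since $\Gamma$ has no cycles, some class $\kappa$ has all its links pointing toward it. Every $\Gamma_v$ contains $\kappa$. Otherwise it would lie in a component of $\Gamma-\kappa$, and the link to that component would point away from $\kappa$. Consequently, a component of $\Gamma-\kappa$ is met only by those $\Gamma_v$ that use the link joining it to $\kappa$.

We claim that each $\tau_v$ has just one node in $\kappa$. Suppose it had two. Their paths to the root of $\tau_v$ map to two ascending paths in $\Gamma$ with the same ends, which must coincide. The first link of this path then consists of two factors of $\tau_v$. So only $\Gamma_v$ meets the component beyond that link. But this component contains the root class of $\tau_v$, which also contains the root of its $V$ partner. This is a contradiction.

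Let $\nu_v$ be the node of $\tau_v$ in $\kappa$. For each $uv\in E$, some factor of $\nu_u$ is paired with a factor of $\nu_v$. This is clear if the forced pair of $uv$ is attached to $\kappa$. If it is not, then $\Gamma_u$ and $\Gamma_v$ meet the same component of $\Gamma-\kappa$, and the link to that component is such a pair.

Choose one such pair for each edge. They are distinct because $G$ is simple. Each consists of two up factors or of two down factors. Edges of the first kind form a matching, and each vertex meets at most $r$ edges of the second kind. ∎

## 3 Comparison with numerical experiments

We ran no new experiments. The table compares our exponents with the measurements at $L=3$ in [1, Table 1]. All the graphs are forests with at most four edges, so equality holds in Theorem 2(a).

| $C$ | $G$ | $s_{\infty,3}$ | tanh | $s_{1,3}$ | ReLU |
|---|---|---|---|---|---|
| $C_{2,0}$ | two isolated vertices | $0$ | $-0.01$ | $0$ | $-0.01$ |
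| $C_{2,1}$ | one edge | $0$ | $0.00$ | $0$ | $-0.00$ |
| $C_{4,0}$ | four isolated vertices | $0$ | $-0.04$ | $0$ | $-0.05$ |
| $C_{4,2}$ | a two-edge path and a vertex | $-1$ | $-1.03$ | $-1$ | $-1.01$ |
| $C_{4,3}$ | star with three leaves | $-1$ | $-0.99$ | $-2$ | $-2.00$ |
| $C_{6,4}$ | two two-edge paths | $-2$ | $-1.96$ | $-2$ | $-1.99$ |

By Theorem 3(b), these six graphs cannot distinguish any two degrees $r\ge2$ at this depth. The graph $K_6$ would separate tanh from squared ReLU.

## 4 Discussion

Generically, the width exponents of a network determine the degree of its activation and depend on nothing else about it. Kinks do not affect them. Depth lets a quadratic activation attain the cluster bound on forests, but it cannot make a 3-connected graph tight.

The results also control the size of $F_G$ itself. The minimum in Theorem 2(a) is additive over disjoint unions. Applying Theorem 1(a) to $2p$ copies of a forest gives $\|F_G\|_{L^{2p}}=\mathcal O(n^{\min_S(|S|-|\partial S|)})$ for every piecewise-linear network.

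An efficient rule covering all graphs and depths is unlikely to exist. By Definition 2, $s_{1,2}(G)$ is finite exactly when $G$ is 3-edge-colorable, and deciding this is NP-complete [9].

Two limitations remain. For activations outside Theorem 1(b), such as sigmoid, softplus and hard-sigmoid, we have not excluded exceptional gains or shifts at which the leading coefficient vanishes identically. Also, pointwise derivatives do not record neurons crossing a kink. For non-smooth activations, our results therefore concern the derivative tensors at initialization and not the trained network.

## References

[1] K. Aitken and G. Gur-Ari. On the asymptotics of wide networks with polynomial activations. arXiv:2006.06687.

[2] A. Andreassen and E. Dyer. Asymptotics of wide convolutional neural networks. arXiv:2008.08675.

[3] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325, 2014.

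[4] E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. arXiv:1909.11304.

[5] M. Guillen, P. Misof and J. E. Gerken. Finite-width neural tangent kernels from Feynman diagrams. arXiv:2508.11522.

[6] B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. arXiv:2204.01058.

[7] B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.* 376, 2020.

[8] B. Hanin and M. Nica. Finite depth and width corrections to the neural tangent kernel. arXiv:1909.05989.

[9] I. Holyer. The NP-completeness of edge-coloring. *SIAM J. Comput.* 10, 1981.

[10] J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.

[11] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. arXiv:1806.07572.

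[12] E. Littwin, T. Galanti, L. Wolf and G. Yang. On infinite-width hypernetworks. arXiv:2003.12193.

[13] N. Muça Cirone, J. Hamdan and C. Salvi. Genus expansion for non-linear random matrix ensembles with applications to neural networks. arXiv:2407.08459.

[14] D. A. Roberts, S. Yaida and B. Hanin. The principles of deep learning theory. arXiv:2106.10165.

[15] G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.

## Appendix A Theoretical results

### A.1 Proof of Lemma 2

**Expanding the derivatives.** Give each node $\nu$ of a tree a neuron index $i_\nu$. Multiply its normalized weight factors by $\prod_\nu\phi^{(k_\nu)}(z_{i_\nu}(x))$, and sum over the indices. The one-node tree gives $f(x)$.

A derivative acts on such an expression in one of two ways. It can replace a weight factor by a Kronecker delta, and we then call that factor *marked*. Or it can hit some $\phi^{(k_\nu)}$. By the chain rule, this attaches to $\nu$ a new descending chain of weight factors, the last of which is marked.

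Hence $F_G$ is a finite sum, with fixed integer multiplicities, over $m$-tuples of trees with a forced pair for each edge. All legs are forced, and a leg pair contributes $Q^{(1)}_{uv}$. Terms with some $k_\nu>r$ vanish. Any remaining term becomes an $r$-diagram once its unforced $V$ factors are paired. So $F_G=0$ if $s=-\infty$.

**The forward pass.** For standard Gaussian $g$, the vector $\phi(A_\ell g)$ lies almost surely in the range of $Q^{(\ell+1)}$. By continuity it does so for every $g$. Thus $\phi(A_\ell g)=A_{\ell+1}q_\ell(g)$ and $\mathbb E[q_\ell q_\ell^T]=I$.

It follows that the $m$ pre-activations of neuron $i$ on level $\ell$ form the vector $A_\ell g_i^{(\ell)}$, where the $g_i^{(1)}$ are i.i.d. standard Gaussians and

$$g_i^{(\ell+1)}=n^{-1/2}\sum_jW^{(\ell+1)}_{ij}q_j,\qquad q_j:=q_\ell(g_j^{(\ell)}).\tag{5}$$

Given the lower layers, these vectors are i.i.d. $\mathcal N(0,\Sigma_\ell)$, with $\Sigma_\ell:=n^{-1}\sum_jq_jq_j^T$. Put $\Sigma_0=I$. By induction on $\ell$, all moments of $g_i^{(\ell)}$ are bounded uniformly in $n$.

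We claim that for every polynomially bounded measurable $h$, and all $\delta,p>0$,

$$\mathbb P\Big(\Big|n^{-1}\sum_ih(g_i^{(\ell)})-\mathbb E_gh(g)\Big|>\delta\Big)=\mathcal O(n^{-p}).\tag{6}$$

By the Marcinkiewicz–Zygmund inequality, applied conditionally, the average differs from $\mathbb E_{\mathcal N(0,\Sigma_{\ell-1})}h$ by $\mathcal O(n^{-1/2})$ in every $L^p$. This expectation is continuous at $\Sigma_{\ell-1}=I$. The entries of $\Sigma_{\ell-1}$ are averages of the same kind on the previous level, so (6) follows by induction. Together with the moment bounds, (6) gives convergence of the averages in every $L^p$.

The second moment of $F_G$ grows at most polynomially in $n$. By (6) and Cauchy–Schwarz, we may therefore restrict to the event that $\|\Sigma_\ell-I\|\le1/2$ for all $\ell$. The error is smaller than every power of $n$.

**Conditioning.** Now condition on all the $g_i^{(\ell)}$. The vector $V$ remains standard Gaussian. Each row of $W^{(\ell+1)}$ is subject only to the linear constraint (5). So the rows remain independent and Gaussian, with conditional moments

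$$\mathbb E[W_{ij}]=n^{-1/2}g_i^T\Sigma_\ell^{-1}q_j,\qquad\operatorname{Cov}(W_{ij},W_{i'j'})=\delta_{ii'}\delta_{jj'}-n^{-1}\delta_{ii'}\,q_j^T\Sigma_\ell^{-1}q_{j'} .$$

Apply Isserlis' theorem, with means, to the unforced factors. Regard two $W$ factors as paired only if they are forced or are joined by the term $\delta_{ii'}\delta_{jj'}$. Each term then defines an $r$-diagram $D$. A single link of $D$ is either replaced by its mean, or is joined to another single link by the negative term of the covariance.

In both cases a single link gains a factor $n^{-1/2}$ in addition to its normalization. So every link, single or not, carries $n^{-1}$. The $V$ factors carry $n^{-m/2}$.

There is one index sum for each class. If a negative term joins single links with different upper classes, its $\delta_{ii'}$ removes a sum. After expanding in the entries of $\Sigma_\ell^{-1}$, which are bounded and tend to those of $I$, the remaining sums factorize. Each is $n$ times an average of the form (6). Every term is therefore $\mathcal O(n^{\chi(D)-m/2})$, and terms that lose a sum are smaller by at least a factor $n$.

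In the other terms, the negative covariances join links that descend from the same class $\kappa$. For fixed labels, summing over these partial matchings $\rho$ gives

$$\sum_\rho\ \prod_{\{e,e'\}\in\rho}(-\delta_{\alpha_e\alpha_{e'}})\prod_{e\text{ unmatched}}g^{\alpha_e}=H_{\kappa,\alpha}(g).$$

Passing to the limit in the averages gives (3). ∎

### A.2 Proof of Lemma 3

Constants in this proof may depend on $R$, but not on $a\in(0,1]$. By Taylor's theorem and the growth assumption, for each $k\ge0$,

$$\big|a^k\phi^{(k)}(az)-a^kP_R^{(k)}(az)\big|\le Ca^{R+1}(1+|z|)^C.\tag{7}$$

The kernels of both networks are bounded above. We next bound them below. Let $\psi$ be $\phi$ or $P_R$, and suppose that $Q^{(\ell)}\succeq\lambda I$. Write $z=z'+\sqrt\lambda\,\xi$, with $\xi$ standard Gaussian and independent of $z'$.

Recall that $\psi'(0)\ne0$. For small $a$, with probability at least $1/2$ over $z'_v$, the function $\xi_v\mapsto\psi(az_v)$ is monotone on $[-1,1]$ with absolute slope at least $a\sqrt\lambda/C$. Its conditional variance is then at least $a^2\lambda/C'$. The coordinates are independent given $z'$, so $Q^{(\ell+1)}\succeq a^2\lambda I/(2C')$. Thus every $(Q^{(\ell)})^{-1}$ is $\mathcal O(a^{-2L})$.

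By (7), exchanging the two activations in the integrand of (4) changes the integral by $\mathcal O(a^{R+1})$. Changing the covariance from $Q$ to $Q'$ changes it by $\mathcal O(a^{-2L}\|Q-Q'\|)$, as one sees by differentiating the Gaussian density along the segment between them.

By induction on $\ell$, the kernels, their inverses and the integrals (4) of the two networks differ by $\mathcal O(a^{R-K'})$, with $K'$ depending only on $L$. Since $c$ is a fixed polynomial in these quantities, the claim follows.

If $\phi(0)=0$, the activations divided by $a$, and their derivatives, are still polynomially bounded uniformly in $a$. The bound (7) loses one power of $a$, and the lower bounds on the kernels improve. The same proof applies. ∎

### A.3 Proof of Lemma 4

**Equal inputs.** First let all inputs equal some $x\ne0$. Given a sign $\sigma_i$ for each of the $nL$ neurons, let $f^\sigma$ be the polynomial network in which neuron $i$ has activation $\alpha_{\sigma_i}z^r$. By induction over the layers, the pre-activations of $f$ have the strict signs $\sigma$ exactly when those of $f^\sigma$ do. On this event, $F_G=F_G^\sigma$.

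Negate the incoming weights of one neuron and multiply its outgoing weights by $(-1)^r$. This orthogonal map preserves $f^\sigma$, and hence $F_G^\sigma$. It reverses exactly one pre-activation of $f^\sigma$. Therefore

$$\mathbb E\big[F_G;\ \text{no pre-activation of }f\text{ is }0\big]=2^{-nL}\sum_\sigma\mathbb E\big[F^\sigma_G;\ \text{no pre-activation of }f^\sigma\text{ is }0\big].$$

Up to a null set, a pre-activation vanishes only if the whole previous layer outputs zero. This has probability at most $L2^{-n}$, both for $f$ and for $f^\sigma$ with uniformly random $\sigma$. So $C_G=\mathbb E_\sigma\mathbb E_\theta[F_G^\sigma]$ up to an exponentially small error.

Expand the right-hand side as in (2). Only full diagrams appear, and each choice of neuron indices has the extra weight $\mathbb E_\sigma\prod_\nu\alpha_{\sigma_{i_\nu}}$. Every class has an even number of nodes. So this weight is a product of even moments, and is bounded below by a positive constant. Lemma 1 now gives $c(x,\dots,x)>0$.

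**Separating the inputs.** Take $x_1=x$ and $x_v=x+\eta y_v$ for $v\ge2$, with $x,y_2,\dots,y_m$ linearly independent. We show that $c\to c(x,\dots,x)$ as $\eta\downarrow0$.

Let $B$ be the lower triangular matrix with

$$Bz=\big(z_1,\ (z_2-z_1)/\eta,\ \dots,\ (z_m-z_1)/\eta\big).$$

We claim that $BQ^{(\ell)}B^T$ has a positive definite limit. This is clear for $\ell=1$. If $w=Bz$, then $B\phi(z)$ is bounded by a polynomial in $w$, uniformly in $\eta\le1$. For $w_1\ne0$ it converges, locally uniformly, to

$$\big(\phi(w_1),\ \phi'(w_1)w_2,\ \dots,\ \phi'(w_1)w_m\big).$$

These functions are linearly independent, which proves the induction step.

Take $A_\ell$ to be the Cholesky factor of $Q^{(\ell)}$. Then $BA_\ell$ is the Cholesky factor of $BQ^{(\ell)}B^T$, and has an invertible limit. Hence $q_\ell(g)=(BA_{\ell+1})^{-1}B\phi(A_\ell g)$ is polynomially bounded uniformly in $\eta$. So every class factor in (3) stays bounded. Moreover $(A_\ell g)_v\to(Q^{(\ell)}_{11})^{1/2}g^1$ for all $v$. The component $q_\ell^1$ depends only on $g^1$, and is the same function as at equal inputs.

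By dominated convergence, the terms of (3) with all labels equal to 1 tend to the formula for $c(x,\dots,x)$.

In any other term, take a highest single link whose label is not 1, and let $\kappa$ be its upper class. All single links ascending from $\kappa$ have label 1. So the integrand of $\kappa$ tends almost everywhere to $H_{\kappa,\alpha}(g)$ times a function of $g^1$. This has mean zero, because $H_{\kappa,\alpha}$ contains a non-constant Hermite polynomial in another coordinate. The term therefore tends to zero. ∎

## Appendix B Piecewise-linear activations

In this appendix $G$ is loopless, and a *matching* is any partition of $\{1,\dots,m\}$ into pairs, which need not be edges of $G$. A *switch* replaces two pairs $ab,cd$ by $ac,bd$. Let $w(G)$ be the least number of switches in a walk through matchings during which every edge of $G$ appears as a pair.

**Lemma 5.** $s_{1,L}(G)\le-w(G)$, with equality if $L\ge|E|-1$.

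*Proof.* A full 1-diagram is a Feynman diagram of the linear network [4]. It consists of matchings $\mu_0,\dots,\mu_L$, one for each type of weight, with each edge of $G$ assigned to its own pair. There are $(L-1)m/2$ links. The classes on level $\ell$ are the components of $\mu_{\ell-1}\cup\mu_\ell$; denote their number by $\operatorname{cyc}(\mu_{\ell-1},\mu_\ell)$. Then

$$\chi-m/2=-\sum_{\ell=1}^L\big(m/2-\operatorname{cyc}(\mu_{\ell-1},\mu_\ell)\big).$$

A switch in $\mu$ changes $\operatorname{cyc}(\mu,\mu')$ by at most one, and a switch that creates a pair of $\mu'$ increases it. So each summand is the switch distance between two consecutive matchings. With Lemma 1, this gives the inequality.

For equality, take an optimal walk and select, for each edge, one matching that contains it. List these in time order, with repetitions, and repeat the last one until there are $L+1$. The distances between consecutive entries sum to at most $w(G)$. ∎

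*Proof (Theorem 2(a)).* We show that $w(G)=\max_S(|\partial S|-|S|)$.

**Lower bound.** Fix $S$ and a walk. Call a pair *crossing* if exactly one of its members is in $S$. At a given time, consider the graph of all crossing pairs seen so far, and let $\rho$ be its rank, that is, $m$ minus its number of components. Let $p$ be the number of current pairs inside $S$. Initially $\rho+p\le|S|$.

A switch raises $\rho+p$ by at most one. To check this, let $j$ be the number of its four vertices that lie in $S$.

- If $j=0$ or $4$, nothing changes.
- If $j=1$ or $3$, then $p$ is unchanged and one crossing pair is created.
- If $j=2$ and the pairs are crossing both before and after, the four pairs form a 4-cycle. So $\rho$ rises by at most one.
- If $j=2$ and they are crossing only before, $p$ rises by one and $\rho$ is unchanged.
- If $j=2$ and they are crossing only after, $p$ falls by one and $\rho$ rises by at most two.

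At the end $\rho\ge|\partial S|$, since $G$ is a forest. Hence $w(G)\ge|\partial S|-|S|$.

**A flow.** Color $G$ properly in black and white. Join a source to every black vertex and every white vertex to a sink. Give these arcs, and the edges of $G$ in both directions, capacity one.

Given a cut, let $S$ consist of the black vertices on the sink side and the white vertices on the source side. An edge of $G$ is cut exactly when it is not in $\partial S$, so the capacity of the cut is $|S|+|E|-|\partial S|$. By the integral max-flow min-cut theorem, $G$ contains

$$\pi=|E|+\min_S\big(|S|-|\partial S|\big)$$

edge-disjoint paths of odd length whose endpoints are all distinct. It remains to build a walk with at most $|E|-\pi$ switches.

**The walk.** Number the edges along each path, so that its first and last edges are odd. Order the edges at each vertex subject to two rules:

1. If a path ends at the vertex, its edge comes first.
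2. If a path passes through the vertex, its even edge immediately precedes its odd edge.

Since $G$ is a forest, these local orders extend to an order on $E$. This follows by deleting a leaf edge and using induction.

Start from a matching that pairs the two endpoints of each path. Process the edges in order. If the ends of the current edge are not already partners, make them partners by one switch, which also pairs their former partners. We claim that one edge of each path needs no switch.

Close a path into a cycle by a virtual edge, regarded as even and already processed. An odd edge is processed after both of its neighbors on this cycle. So, until the cycle is complete, its processed edges form arcs that begin and end with even edges. We check that the two ends of each arc are always partners.

The next edge to be processed at an arc end is the odd edge of the cycle at that vertex. So processing any other edge involves neither an arc end nor its partner. Processing an even edge of the cycle creates a new arc whose ends are partners. Processing an odd edge between two different arcs makes their far ends partners. This proves the invariant.

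The last odd edge joins the two ends of a single arc, which are already partners. It needs no switch, so the walk has at most $|E|-\pi$ switches. ∎

*Proof (Theorem 2(b)).* A switch merges at most two components of the graph of pairs seen so far, so $w(G)\ge m/2-1$. By Lemma 5, tightness at some depth means that $w(G)=m/2-1$.

Suppose this holds. The graph of pairs seen so far starts with $m/2$ components and ends connected, so every switch merges two components. We claim that each component is always a polygon dissected into quadrilaterals, and that its current pairs are sides of this polygon. A lone pair counts as a polygon with two sides.

Indeed, the switch from $ab,cd$ to $ac,bd$ glues two such polygons to the opposite sides $ab$ and $cd$ of a new quadrilateral. The pairs $ac$, $bd$ and all other current pairs are sides of the result.

At the end, $G$ is a spanning subgraph of a polygon dissected into quadrilaterals. Such a graph is bipartite, and its colors alternate around the boundary. This is the required drawing.

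Conversely, take such a drawing, identify parallel edges, and add the sides of the polygon. All inner faces have even length, so further chords dissect them into $m/2-1$ quadrilaterals. Color the sides of the polygon alternately red and blue. We show by induction that there is a walk from the red matching to the blue one that visits every side and chord, using one switch per quadrilateral. The case $m=2$ is trivial.

For $m\ge4$, some quadrilateral $abcd$ has $ab,bc,cd$ on the boundary. Walks can be reversed, so we may assume that $ab$ and $cd$ are red. Switch them to $ad,bc$. The pair $bc$ is blue, and we leave it fixed. The other pairs form the red matching of the smaller polygon obtained by deleting $b$ and $c$. The induction hypothesis completes the walk. ∎
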